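# Counting perfect elimination orderings that share a vine structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vine structure on $n$ variables has $2^{n-1}$ perfect elimination orderings, each of which is the main diagonal of one of its matrices. We start from the orderings instead, and ask how many $m$-tuples of orderings belong to a common vine. For $m=3$ the answer is $n!\cdot1\cdot4\cdot7\cdots(3n-2)$. For every fixed $m\ge2$ it is $n!^2c_m^n$ up to a polynomial factor, where $c_m=(2\cos\frac{\pi}{2m})^m/(2\sin\frac\pi m)$. The proof represents such tuples by sequences of trees with $m$ legs. We also show that the number of vines belonging to a given tuple is zero or an explicit power of two, and we find how many orderings are needed to determine a vine.

## 1 Introduction and related work

Vine copulas build a multivariate distribution from pair copulas arranged along a sequence of trees (Bedford and Cooke, 2002). Pfeifer and Kovács (2022) view these trees as chordal graphs, and call an ordering of the variables a *perfect elimination ordering* (PEO) of the vine if it is one for each of the graphs. They show that a vine has at least $2^{n-1}$ PEOs, and that choosing one as the main diagonal fixes the vine matrix.

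This suggests a converse question. If several diagonals are prescribed, is there a single vine that can be written with each of them, and how often does this happen? We call an $m$-tuple of orderings of $n$ variables *compatible* if there is such a vine, and we write $A_m(n)$ for the number of compatible $m$-tuples. Our main result is that for fixed $m\ge2$,
$$A_m(n)=n!^2\,c_m^{\,n}\,n^{O(1)},\qquad c_m=\frac{\left(2\cos\frac{\pi}{2m}\right)^m}{2\sin\frac{\pi}{m}}.\tag{1}$$
The constants $c_2,\dots,c_6$ are $1$, $3$, $4+3\sqrt2$, $10+5\sqrt5$ and $26+15\sqrt3$. Thus two orderings can be chosen freely, while each further one contributes only an exponential factor.

Morales-Nápoles (2011) introduced vine matrices in order to count vines. Cooke et al. (2015) studied reversed PEOs under the name *sampling orders*. They proved that every vine has exactly $2^{n-1}$ of them and simplified the count of vines. That paper and Zhu et al. (2020) use shared sampling orders for model selection.

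Tran et al. (2026) identify the PEO sets of vines, read backwards, with the maximal Arrow's single-peaked domains of voting theory (see Slinko, 2019). Hence $A_m(n)$ is also the number of Arrow's single-peaked profiles with $m$ voters and $n$ alternatives. Karpov (2023) found this number for $n=3,4,5$, and we know of no earlier result for fixed $m\ge3$ and growing $n$. Lackner and Lackner (2017) bound the number of profiles in any class that forbids a configuration of two orderings. Their theorem covers D-vines, but not general vines, for which any two orderings are compatible. Liversidge (2020) observed that a pair of extremal orders belongs, as the extremal pair, to a number of maximal domains that is a power of two. Theorem 3 gives a formula for arbitrary tuples.

Section 2 collects the facts about vines that we need. Section 3 counts the vines of a given tuple and represents compatible tuples by tree sequences. Section 4 counts these sequences and proves (1). Section 5 concludes.

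## 2 Preliminaries

Throughout, $X$ is a set of $n$ variables. We write $S+x$ and $S-x$ for adding and deleting an element.

### 2.1 Vine structures

**Definition 1.** A *vine* on $X$ is a sequence of trees $T_1,\dots,T_n$. The nodes of $T_1$ are the singletons of $X$. The nodes of $T_{k+1}$ are the edges of $T_k$, each identified with the union of its two *ends*. Two of them may be adjacent only if they share an end (the proximity condition). The nodes of $T_k$ are called *$k$-clusters*. A variable $x$ is *removable* if $X-x$ is a cluster.

The last tree $T_n$ consists of the single node $X$. Part (a) below is standard (Tran et al., 2024; see also Definition 1.4 and Lemma 2.9 of Tran et al., 2026). Part (b) describes one column of a vine matrix.

**Theorem 1.**

(a) *The $k$-clusters are $n-k+1$ distinct sets of size $k$, and a vine is determined by its clusters. The clusters contained in a cluster $C$ form a vine on $C$. In particular, for $k\ge2$ the only $(k-1)$-clusters in a $k$-cluster are its two ends.*

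(b) *The vines on $X$ in which $x$ is removable correspond bijectively to pairs consisting of a vine on $X-x$ and a chain $U_1\subset\dots\subset U_{n-1}$ of its clusters with $|U_k|=k$. The clusters containing $x$ are the sets $U_k+x$ for $0\le k\le n-1$, where $U_0=\emptyset$.*

*Proof of (b).* By (a), the clusters avoiding $x$ form a vine on $X-x$. Hence exactly one cluster of each size $k+1$ contains $x$; call it $U_k+x$. For $k\ge1$ its ends must be $U_{k-1}+x$ and $U_k$, so the $U_k$ form a chain of clusters.

Conversely, given a chain, attach $U_{k-1}+x$ as a leaf to $U_k$ in the $k$-th tree. For $k\ge2$ these two clusters share the end $U_{k-1}$, so proximity holds. $\square$

We write $\mathcal V-x$ for the vine on $X-x$ obtained from $\mathcal V$. By (b), deleting $x$ from a cluster of $\mathcal V$ leaves a cluster of $\mathcal V-x$ or the empty set.

### 2.2 Perfect elimination orderings

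**Definition 2** (Pfeifer and Kovács, 2022). Let $G_k$ be the graph on $X$ in which two variables are adjacent if they lie in a common $k$-cluster. An ordering $r=(r_1,\dots,r_n)$ is a *PEO of the vine* if, in every $G_k$, the later neighbours of each $r_j$ form a clique.

The *$k$-tail* of an ordering is the set of its last $k$ elements.

**Theorem 2.** *An ordering is a PEO of a vine if and only if all its nonempty tails are clusters.*

*Proof.* This is clear for $n\le2$. For $n\ge3$, the graph $G_{n-1}$ lacks only the edge between the two removable variables. So both conditions force $x=r_1$ to be removable. Such an $x$ lies in just one $k$-cluster, so its neighbours in $G_k$ form a clique. Since $U_{k-1}\subset U_k$, deleting $x$ from $G_k$ gives the $k$-th graph of $\mathcal V-x$ for $k<n$. Induction finishes the proof. $\square$

Thus PEOs are maximal chains of clusters. By Theorem 1(a) there are exactly $2^{n-1}$ of them.

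## 3 Representations of compatible orderings

### 3.1 The vines of a given tuple

A tuple of orderings satisfies the *triple condition* if there are no three variables each of which precedes the other two in some ordering of the tuple. This is Arrow's condition read backwards. Its equivalence with compatibility also follows from Tran et al. (2026); the new part of the next theorem is the formula.

**Theorem 3.** *A nonempty tuple $P$ is compatible if and only if it satisfies the triple condition. In that case, the number of vines having all members of $P$ as PEOs is*
$$\prod_{x\in X}2^{\max(d(x)-1,\,0)},$$
*where $d(x)$ is the number of variables that follow $x$ in every ordering of $P$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $P-x$ be the tuple obtained by deleting $x$ from each ordering. The following is immediate.

(∗) Two tails containing $x$ are incomparable if and only if there are $y,z$ such that $y$ precedes $x$ and $z$ in one ordering, and $z$ precedes $x$ and $y$ in another.

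Suppose that $P$ consists of PEOs of $\mathcal V$, and let $x$ be removable. Then $P-x$ consists of PEOs of $\mathcal V-x$, so no triple avoiding $x$ violates the condition. The clusters containing $x$ form a chain, so by (∗) no triple containing $x$ violates it.

Now suppose that the triple condition holds, and let $x$ be the first element of some ordering. By (∗), the tails containing $x$ form a chain. The smallest consists of $x$ and the $d=d(x)$ variables that always follow $x$. Write the chain as $U_d+x\subset\dots\subset U_{n-1}+x$. The tails of $P-x$ are the sets $U_d,\dots,U_{n-1}$ and the tails of $P$ that avoid $x$.

The variable $x$ is removable in any vine for $P$. By Theorems 1(b) and 2, a vine for $P$ is therefore a vine for $P-x$ together with a maximal chain of its clusters inside $U_d$. There are $2^{d-1}$ such chains if $d\ge1$, and there is nothing to choose if $d=0$. Finally, deleting $x$ does not change $d(y)$ for $y\ne x$, because $x$ is first in one ordering. $\square$

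**Example 1.** The running example of Pfeifer and Kovács (2022) has the clusters $12,23,34,35$; $123,234,235$; and $1234,1235$. Three of its PEOs are
$$r^1=(4,1,2,3,5),\qquad r^2=(5,1,2,3,4),\qquad r^3=(4,5,3,1,2).$$
For $(r^1,r^2)$ we have $d(1)=2$, $d(2)=1$, and $d=0$ otherwise. So exactly two vines have these two PEOs; the second has $13$ in place of $12$. Adding $r^3$ makes the vine unique.

### 3.2 Representation using a marked tree sequence

Since a tuple may belong to many vines, we need a representation that keeps only what the tuple determines. From now on $m\ge2$ is fixed.

**Definition 3.** A *marked tree* is a finite tree with $m$ *legs*, numbered $1,\dots,m$ and attached to nodes, such that every edge has at least one leg on each side. The *items* at a node are its edges and legs. The *branch* of the leg $i$ is $\{i\}$. The branch of an edge at a node $v$ is the set of legs on the side away from $v$.

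The branches at any node partition $\{1,\dots,m\}$ into nonempty sets.

**Definition 4.** A *step* from a marked tree $\tau$ divides the items at every node into one block or two nonempty unordered blocks. The node is called *simple* or *split* accordingly. Replace each node by its blocks, attach each item to its block, and join the two blocks of each split node by a new edge. This gives a tree $\hat\tau$. Contracting all the old edges of $\hat\tau$ gives the next tree $\tau'$. The *children* of a node of $\tau$ are the nodes of $\tau'$ containing its blocks.

A step has the following properties.

- **(S1)** The edges of $\tau'$ correspond to the split nodes of $\tau$. The edge of $v$ joins the two children of $v$. The legs on its two sides are the unions of the branches in the two blocks. Hence $\tau'$ is a marked tree.
- **(S2)** For an edge $vv'$ of $\tau$, the two blocks containing it lie in the same node of $\tau'$. We call this node the *common child* of $v$ and $v'$.
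- **(S3)** The children of the nodes of a subtree $Q$ of $\tau$ form a subtree, whose edges correspond to the split nodes of $Q$. The nodes with a child in a given subtree of $\tau'$ form a subtree of $\tau$.

Property (S3) holds because $\tau$ and $\tau'$ are both contractions of $\hat\tau$, and images and preimages of subtrees under contraction are subtrees.

**Definition 5.** A *history* of length $n$ is a sequence of steps $\tau_n\to\tau_{n-1}\to\dots\to\tau_0$ in which $\tau_n$ and $\tau_0$ have one node each. The number of histories is denoted by $H_m(n)$.

The first $n-1$ steps of a history are arbitrary, and the last must leave all nodes simple.

A node $v$ of $\tau_k$ has exactly $k$ simple descendants, counting $v$ itself if it is simple. Indeed, let $n_j$ be the number of its descendants in $\tau_j$, so that $n_k=n_0=1$. By (S3), exactly $n_{j-1}-1$ of these $n_j$ nodes are split, and
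$$\sum_{j=1}^k(n_j-n_{j-1}+1)=k.$$

In particular, a history has $n$ simple nodes. A *labelled history* is a history whose simple nodes are labelled bijectively by $X$. Let $S(v)$ be the set of labels of the simple descendants of $v$, so that $|S(v)|=k$ for $v\in\tau_k$. The sets at the nodes carrying leg $i$ form a chain, and are thus the tails of an ordering $r^i$. We call $(r^1,\dots,r^m)$ the *tuple of the labelled history*.

**Theorem 4.** *In a labelled history the following hold.*

(a) *The nodes of $\tau_k$ whose sets contain a given variable form a subtree, if there are any.*

(b) *If $v$ and $v'$ are adjacent with common child $u$, then $S(v)\cap S(v')=S(u)$. In particular, $S(v)\ne S(v')$.*

(c) *The tuple of the history is compatible.*

*Proof.* (a) In the tree containing the simple node labelled $x$, only that node contains $x$. In trees of smaller index no node does. For larger indices, apply (S3) repeatedly.

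(b) Clearly $S(u)\subseteq S(v)\cap S(v')$. Suppose that $x$ lies in this intersection but not in $S(u)$. Since two nodes of the same tree contain $x$, it labels neither of them. So $v$ and $v'$ have children $u_1$ and $u_2$ containing $x$, both different from $u$. By (S1), $u_1u$ and $uu_2$ are distinct edges. This contradicts (a).

(c) Fix a set $Y$ of three variables, and let $Z_k$ be the set of nodes of $\tau_k$ whose sets contain $Y$. By (a), it is a subtree or empty. Let $k_0$ be the least index with $Z_{k_0}\ne\emptyset$. Then $Z_k\neq\emptyset$ for all $k\ge k_0$, since every node outside $\tau_n$ has a parent.

By (b), adjacent nodes of $Z_k$ have their common child in $Z_{k-1}$. Hence $Z_{k_0}$ is a single node $w$. Moreover, for $k>k_0$ each $v\in Z_k$ has a child in $Z_{k-1}$. To see this, use a neighbour of $v$ in $Z_k$ if there is one. Otherwise $Z_k=\{v\}$, and $v$ is the parent of every node of $Z_{k-1}$.

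Say that $x\in Y$ is *dropped* at $v\in Z_k$ if $v$ has a child $u$ with $S(u)=S(v)-x$. If $k>k_0$, the other child $u'$ of $v$ lies in $Z_{k-1}$. By (b), the common child of $u$ and $u'$ has the set $S(u')-x$. So $x$ is also dropped at $u'$ and, by repetition, at $w$.

As $w$ has at most two children, at most two elements of $Y$ are dropped anywhere. An element of $Y$ that precedes the other two in $r^i$ is dropped at a node carrying leg $i$. So the triple condition holds. $\square$

The next algorithm goes in the opposite direction. Like the cherry tree representation of Kovács and Szántai (2017), it works with clusters and their separators.

> **Algorithm 1.** Building a labelled history
>
> **Input:** a compatible tuple $(r^1,\dots,r^m)$.
>
> Let $\tau_n$ be a single node with the set $X$ and all $m$ legs. For $k=n,\dots,1$:
>
> 1. Give every item of $\tau_k$ a *target*. The target of leg $i$ is the $(k-1)$-tail of $r^i$. The target of an edge $vv'$ is $S(v)\cap S(v')$.
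> 2. At each node, put items with equal targets into the same block, and make this step.
> 3. Give each node of $\tau_{k-1}$, as its set, the common target of the blocks it contains.
> 4. Label each simple node $v$ of $\tau_k$ by the element of $S(v)$ missing from its child.
>
> **Output:** a labelled history.

**Theorem 5.** *Algorithm 1 is a bijection from compatible $m$-tuples to labelled histories. Consequently*
$$A_m(n)=n!\,H_m(n).$$
*If the input consists of PEOs of a vine $\mathcal V$, then for $k\ge1$ the map $S$ sends the nodes of $\tau_k$ to $k$-clusters of $\mathcal V$, and adjacent nodes to adjacent clusters.*

*Proof.* We prove the last statement by downward induction on $k$. Suppose that it holds for some $k\ge2$. By Theorem 2 and proximity, all targets at a node $v$ are $(k-1)$-clusters inside $S(v)$. They are therefore ends of $S(v)$, and there are at most two blocks. An edge has the same target at both of its nodes, so line 3 is well defined. The two children of a split node $v$ receive the two ends of $S(v)$, which are adjacent in $T_{k-1}$. This completes the induction. For $k=1$ all targets are empty, so $\tau_0$ is a single node.

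The set of a split node is the union of the sets of its children. The set of a simple node is that of its child together with its label. Hence the set given to any node consists of the labels of its simple descendants. In particular, the labels of the $n$ simple nodes cover $X$. So the output is a labelled history, and its tuple is the input.

Conversely, take a labelled history. Its tuple is compatible by Theorem 4(c). By Theorem 4(b), the target of each item is the set of the child containing its block, and the two children of a split node have different sets. So the algorithm, run on this tuple, reproduces the history step by step, together with its labels. $\square$

**Example 2.** For the orderings of Example 1, the algorithm gives the following trees. Legs are shown in brackets.

| Tree | Nodes and edges |
|---|---|
| $\tau_5$ | $12345\,[1,2,3]$ |
| $\tau_4$ | the path $1235\,[1,3]$, $1234\,[2]$ |
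| $\tau_3$ | the path $235\,[1]$, $123\,[3]$, $234\,[2]$ |
| $\tau_2$ | the star with centre $23$ and leaves $35\,[1]$, $34\,[2]$, $12\,[3]$ |
| $\tau_1$ | the star with centre $3$ and leaves $5\,[1]$, $4\,[2]$, $2\,[3]$ |

The five simple nodes are $12$, which has the label $1$, and the four nodes of $\tau_1$.

In this example three orderings recover the vine. The next theorem shows that two never could.

**Theorem 6.** *For $n\ge3$, the least number of PEOs that determine a vine is the number of leaves of its tree $T_2$.*

*Proof.* Let $2\le k\le n-1$. A leaf of $T_k$ has an end that is a leaf of $T_{k-1}$. Otherwise, by proximity, removing it from $T_k$ would separate the edges of $T_{k-1}$ on its two sides.

Let $\{u,v\}$ be a leaf of $T_2$ with neighbour $\{u,w\}$. Then $v$ is a leaf of $T_1$. Replacing $\{u,v\}$ by $\{v,w\}$ gives another vine with all other clusters unchanged. Proximity in $T_3$ is unaffected, since no two edges of $T_2$ meet at a leaf. So every leaf of $T_2$ must be the $2$-tail of an ordering in any determining tuple.

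Conversely, choose for each leaf of $T_2$ a PEO having it as a tail. By induction on $k$, every leaf $C$ of $T_k$ is a tail of a chosen ordering. Indeed, $C$ has an end that is a leaf of $T_{k-1}$, and $C$ is the only $k$-cluster containing that end.

By Theorem 5, the sets of $\tau_k$ form a connected part of $T_k$ containing all its leaves. So for $k\ge2$ they are all the $k$-clusters. These sets depend only on the chosen orderings, and they are clusters of every vine having those PEOs. $\square$

## 4 Counting compatible orderings

### 4.1 Weighted marked trees

We count histories using edge weights whose sum over all steps factorizes. Put $\theta_*=\pi/(2m)$. For $0\le\theta<\theta_*$ and $0\le a\le m$, define
$$w_\theta(a)=\frac{\cos((m-2a)\theta)}{\cos m\theta},\qquad K(\theta)=\frac{(2\cos\theta)^m}{2\cos m\theta}.$$
These numbers are positive, $w_\theta(a)=w_\theta(m-a)$, and $w_\theta(0)=1$. For an edge $e$, let $a(e)$ be the number of legs on one of its sides. Set
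$$W_\theta(\tau)=\prod_{e}w_\theta(a(e)),\qquad W_\theta^+(\tau)=\prod_e\bigl(1+w_\theta(a(e))\bigr),$$
where the products run over the edges of $\tau$.

**Theorem 7.** *For every marked tree $\tau$,*
$$\sum_{\text{steps }\tau\to\tau'}W_\theta(\tau')=K(\theta)\,W_\theta^+(\tau).$$

*Proof.* By (S1), the sum is a product over the nodes of $\tau$. Consider a node whose branches have sizes $a_1,\dots,a_d$. Its divisions correspond to the pairs $\pm\varepsilon$ of sign vectors in $\{\pm1\}^d$. The constant vectors give the simple division, which has weight $1$. So the factor of the node is
$$\frac12\sum_{\varepsilon}\frac{\cos(\theta\sum_j\varepsilon_ja_j)}{\cos m\theta}=\frac{\prod_j2\cos a_j\theta}{2\cos m\theta}.\tag{2}$$
Multiply these factors, noting that there is one more node than there are edges. The legs and one denominator give $K(\theta)$. An edge with $a$ legs on one side gives
$$\frac{4\cos a\theta\,\cos((m-a)\theta)}{2\cos m\theta}=1+w_\theta(a).\qquad\square$$

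The function $w_\theta(1)$ has logarithmic derivative $m\tan m\theta-(m-2)\tan((m-2)\theta)$, which is positive on $(0,\theta_*)$. It increases from $1$ to $\infty$. So for each $k\ge1$ there is a unique $\theta_k\in[0,\theta_*)$ with $w_{\theta_k}(1)=k$. We write $w_k$, $W_k$, $W_k^+$ and $K_k$ for the quantities at $\theta_k$. Note that $\theta_1=0$, so $W_1\equiv1$.

Define a *random history* as follows. For $k=n-1,\dots,1$, choose the step $\tau_{k+1}\to\tau_k$ with probability
$$\frac{W_k(\tau_k)}{K_k\,W_k^+(\tau_{k+1})}.$$
These probabilities sum to one by Theorem 7, and within a step the nodes choose their divisions independently.

Every history has positive probability, so $H_m(n)$ is the expected reciprocal of that probability. Since $W_1(\tau_1)=W_n(\tau_n)=1$, we obtain
$$H_m(n)=K_1\cdots K_{n-1}\;\mathbb E\prod_{k=2}^n\prod_{e\in\tau_k}\rho_k(a(e)),\qquad \rho_k(a)=\frac{1+w_{k-1}(a)}{w_k(a)}.\tag{3}$$
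By the choice of $\theta_k$, we have $\rho_k(1)=\rho_k(m-1)=1$. So only the *inner* edges, those with at least two legs on each side, contribute to (3).

### 4.2 The upper bound

**Theorem 8.** *We have $A_m(n)\le n!\,K_1\cdots K_{n-1}$, with equality for $m=2$ and $m=3$. In particular,*
$$A_2(n)=n!^2,\qquad A_3(n)=n!\prod_{k=1}^n(3k-2).$$

*Proof.* For $1\le a\le m-1$, the difference
$$w_\theta(a)-w_\theta(1)=\frac{2\sin((a-1)\theta)\,\sin((m-a-1)\theta)}{\cos m\theta}$$
is nondecreasing in $\theta$. Hence $w_k(a)-w_{k-1}(a)\ge1$, that is, $\rho_k(a)\le1$. The bound follows from (3) and Theorem 5.

For $m\le3$ there are no inner edges, so equality holds. If $m=2$, then $k=1/\cos2\theta_k$ and $K_k=k+1$. If $m=3$, then $k=1/(4\cos^2\theta_k-3)$ and $K_k=4k\cos^2\theta_k=3k+1$. $\square$

### 4.3 The lower bound

For $m\ge4$ we show that the random history has few inner edges. All constants below depend only on $m$.

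**Theorem 9.** *In the random history, the expected number of inner edges of $\tau_k$ is bounded independently of $k$ and $n$.*

*Proof.* Fix a set $B$ of legs with $2\le|B|\le m-2$, and let $B^c$ be its complement. A *$B$-edge* is an edge whose sides carry $B$ and $B^c$. A *$B$-node* is a node at which $B$ is a union of branches. Let $\ell$ be the number of $B$-edges of the current tree. There are finitely many sets $B$, so it suffices to bound $\mathbb E\,\ell$.

Both nodes of a $B$-edge are $B$-nodes. Now let $u\ne v$ be any $B$-nodes. The branch at $u$ towards $v$ and the branch at $v$ towards $u$ together contain all legs, and each lies inside $B$ or $B^c$. So these two branches are $B$ and $B^c$, and every edge between $u$ and $v$ is a $B$-edge. Also, at most two $B$-edges meet at a node, because its branches are disjoint.

It follows that for $\ell\ge1$ the $B$-edges form a path, whose $\ell+1$ nodes are exactly the $B$-nodes. For $\ell=0$ there is at most one $B$-node. By (S1), only $B$-nodes can produce $B$-edges in the next tree, and each produces at most one.

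Consider an end node of the path. Let its branches have sizes $a_1=a,a_2,\dots,a_d$, where the first branch belongs to the $B$-edge. Then $d\ge3$, since a single further item could be neither a leg nor a second $B$-edge. The node produces a $B$-edge only if the first item forms a block by itself. By (2), in a step with parameter $\theta$ this has probability
$$\frac{2\cos((m-2a)\theta)}{\prod_j2\cos a_j\theta}
=2^{1-d}\,\bigl(1+\tan a\theta\,\tan((m-a)\theta)\bigr)\,\frac{\cos((m-a)\theta)}{\prod_{j\ge2}\cos a_j\theta}.$$

On the closed interval $[0,\theta_*]$, the middle factor is at most $2$, with equality only at $\theta_*$. The last factor is at most $1$, with equality only at $0$, because $a_2+\dots+a_d=m-a$. So the expression is continuous and less than $1/2$ throughout. There are finitely many choices of branch sizes, so it is always at most some constant $p<1/2$.

Let $\ell'$ be the number of $B$-edges after the step. If $\ell=0$, then $\ell'\le1$. If $\ell\ge1$, then $\ell'\le\ell-1+I_1+I_2$, where $I_1$ and $I_2$ are independent indicators with means at most $p$. Put $z=(1-p)/p>1$ and
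$$\lambda=\frac{(1-p+pz)^2}{z}=4p(1-p)<1.$$
Then $\mathbb E\,z^{\ell'}\le\lambda\,\mathbb E\,z^\ell+z$. As $\ell=0$ in $\tau_n$, we get $\mathbb E\,z^\ell\le z/(1-\lambda)$ in every tree. This bounds $\mathbb E\,\ell$. $\square$

We can now prove the main result.

**Theorem 10.** *Let $m\ge2$, let $c_m$ be as in (1), and put $\gamma_m=2(1-\frac1m)\cos\frac\pi m$. There is a constant $C$ such that for all $n\ge2$,*
$$n^{-C}\;\le\;\frac{A_m(n)}{n!^2\,c_m^{\,n}}\;\le\;C\,n^{-\gamma_m}.$$

*Proof.* We first estimate $K_1\cdots K_{n-1}$. From $w_k(1)=k$ we get $K_k=k\,g(\theta_k)$, where
$$g(\theta)=\frac{(2\cos\theta)^m}{2\cos((m-2)\theta)}.$$
This function is smooth and positive on $[0,\theta_*]$, with
$$g(\theta_*)=c_m,\qquad(\log g)'(\theta_*)=(m-2)\cot\frac\pi m-m\tan\frac\pi{2m}.$$
The equation $w_k(1)=k$ can be written as $\sin(m(\theta_*-\theta_k))=\cos((m-2)\theta_k)/k$. Therefore
$$\theta_*-\theta_k=\frac{\sin(\pi/m)}{mk}+O(k^{-2}),\qquad
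\log g(\theta_k)=\log c_m+\frac{1-\gamma_m}{k}+O(k^{-2}).$$
Summing over $k$ gives
$$K_1\cdots K_{n-1}=\Theta\bigl(n!\,c_m^{\,n}\,n^{-\gamma_m}\bigr).\tag{4}$$
Together with Theorem 8, this proves the upper bound.

For the lower bound, let $1\le a\le m-1$. We have
$$\cos^2(m\theta)\,\partial_\theta w_\theta(a)=m\sin m\theta\,\cos((m-2a)\theta)-(m-2a)\sin((m-2a)\theta)\cos m\theta.$$
The right side is bounded, and for $a=1$ it is positive on $[\theta_2,\theta_*]$. Hence $\partial_\theta w_\theta(a)/\partial_\theta w_\theta(1)$ is bounded on $[\theta_2,\theta_*)$.

By Cauchy's mean value theorem, $w_k(a)-w_{k-1}(a)=O(1)$. Since $1+w_{k-1}(a)\ge k$, it follows that $\log\rho_k(a)\ge-O(1/k)$. Jensen's inequality and Theorem 9 now show that the expectation in (3) is at least
$$\exp\Bigl(-\sum_{k=2}^nO(1/k)\Bigr)=n^{-O(1)}.$$
With (4) and Theorem 5, this proves the lower bound. $\square$

### 4.4 Vines with a common ordering

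Finally, we exchange the two roles and ask when several vines can be written with the same diagonal. The answer does not depend on the shapes of the vines.

**Theorem 11.** *Let $\mathcal V_1,\dots,\mathcal V_m$ be any vines on $n$ variables. Among the $n!^{m-1}$ ways of relabelling $\mathcal V_2,\dots,\mathcal V_m$ by the variables of $\mathcal V_1$, exactly $b_n$ give $m$ vines with a common PEO, where*
$$b_1=1,\qquad b_2=2^{m-1},\qquad b_n=2^mb_{n-1}-2^{m-1}b_{n-2}\quad(n\ge3).$$

*Proof.* The cases $n\le2$ are clear, and we use induction. Suppose that $x$ is removable in several vines. They have a common PEO if and only if the vines obtained by removing $x$ do: delete $x$ from the ordering in one direction, and put $x$ in front in the other.

Let $x$ and $y$ be the removable variables of $\mathcal V_1$. Let $E_x$ be the set of relabellings for which $x$ is removable in all the vines and a common PEO exists. Define $E_y$ in the same way. We have to count $E_x\cup E_y$.

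In each of the other $m-1$ vines there are two choices of the removable variable named $x$. Hence $|E_x|=|E_y|=2^{m-1}b_{n-1}$. If both $x$ and $y$ are removable in a vine, then by proximity $y$ stays removable after $x$ is removed. Applying the first observation twice gives $|E_x\cap E_y|=2^{m-1}b_{n-2}$. Inclusion–exclusion gives the recurrence. $\square$

**Remark 1.** For $m=2$ the sequence is $1,2,6,20,68,\dots$. The case of two D-vines is the known enumeration of the X-class of permutations (see Elizalde, 2011).

## 5 Conclusions

We represented tuples of perfect elimination orderings of a common vine by sequences of marked trees. This gives an exact product formula for three orderings, and the count up to a polynomial factor for any fixed number of orderings. Equivalently, $m$ independent uniform rankings of $n$ alternatives are Arrow's single-peaked with probability $c_m^n\,n^{O(1)}/n!^{m-2}$. For $m=3$ this probability is exactly $\prod_{k=1}^n(3k-2)/k^2$.

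We also counted the vines of a given tuple, and showed that the number of leaves of the second tree is the number of orderings needed to identify a vine.

For $m\ge4$ we have not determined the exact power of $n$ in Theorem 10, and our estimates are not uniform in $m$. Identity (3) is exact for all $m$ and $n$, so it is a starting point for both questions.

## References

Bedford, T., Cooke, R.M., 2002. Vines: a new graphical model for dependent random variables. *Annals of Statistics* 30.

Cooke, R.M., Kurowicka, D., Wilson, K., 2015. Sampling, conditionalizing, counting, merging, searching regular vines. *Journal of Multivariate Analysis* 138.

Elizalde, S., 2011. The X-class and almost-increasing permutations. *Annals of Combinatorics* 15.

Karpov, A., 2023. Structure of single-peaked preferences. *Journal of Mathematical Psychology* 117.

Kovács, E., Szántai, T., 2017. On the connection between cherry-tree copulas and truncated R-vine copulas. *Kybernetika* 53. arXiv:1604.03269.

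Lackner, M.-L., Lackner, M., 2017. On the likelihood of single-peaked preferences. *Social Choice and Welfare* 48. arXiv:1505.05852.

Liversidge, G., 2020. Counting Condorcet domains. arXiv:2004.00751.

Morales-Nápoles, O., 2011. Counting vines. In: *Dependence Modeling: Vine Copula Handbook*. World Scientific.

Pfeifer, D., Kovács, E.A., 2022. Matrix and graph representations of vine copula structures. arXiv:2205.04783.

Slinko, A., 2019. Condorcet domains satisfying Arrow's single-peakedness. *Journal of Mathematical Economics* 84.

Tran, H.M., Tran, T.N., Tsujie, S., 2024. Vines and MAT-labeled graphs. *Forum of Mathematics, Sigma*. arXiv:2311.17793.

Tran, H.M., Tran, T.N., Tsujie, S., 2026. An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.

Zhu, K., Kurowicka, D., Nane, G.F., 2020. Common sampling orders of regular vines with application to model selection. *Computational Statistics & Data Analysis* 142.
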